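# A rate barrier for smooth nonnegative bias reduction of kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiplicative bias reduction keeps a kernel density estimator nonnegative and, where the density is positive, improves its mean squared error from order $n^{-4/5}$ to $n^{-8/9}$. We determine what such methods can achieve when no lower bound on the density is assumed. We consider all nonnegative estimators that have a nonrandom bandwidth and depend smoothly, in a specified sense, on the local empirical distribution. These include standard versions of the Terrell–Scott, Jones–Foster, Jones–Linton–Nielsen, local likelihood and data sharpening estimators. Over sufficiently large $d$-variate Hölder balls of order $\beta>2$ with polynomially decaying tails, the best rate of their maximal $L^p$ risk, $1\le p<\infty$, is exactly $n^{-r/(2r+d)}$, where $r=\min(\beta,2+1/p)$. In particular, for $d=1$, the maximal mean integrated squared error is at least of order $n^{-5/6}$, however large $\beta$ is. We also find the exact rate when the curvature of the correction may grow with $n$. For $p<4$, the multiplicative bias-reduced Amoroso kernel density estimators with positive exponent attain the barrier.

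Keywords: nonparametric density estimation; bias reduction; nonnegativity; saturation; minimax rate; Amoroso kernel

MSC: 62G07; 62G20

## 1. Introduction

It has been understood since Rosenblatt (1956) that a density estimator with a nonnegative kernel cannot exploit more than two derivatives of the density $f$. Its mean integrated squared error (MISE) is generally of order $n^{-4/5}$ at best. As in the theory of Korovkin (1960), the obstacle is that a positive linear smoother cannot reproduce a parabola at its zero. Asymmetric kernels, such as the gamma kernel (Chen (2000)) and the Amoroso kernel (Igarashi and Kakizawa (2017a)), remove the boundary bias but share this limitation. See Bertin and Klutchnikoff (2011) and Ouimet (2026) for minimax analyses of the beta and gamma kernels.

Additive bias reduction gives the rate $n^{-8/9}$ at the cost of negative values. These can be cut off afterwards (Gajek (1986) and Glad et al. (2003)), but the cut is not differentiable. Much effort has therefore gone into smooth formulas that are nonnegative by construction.

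### 1.1. Nonnegative bias reduction

Let $\widehat f_b>0$ be an estimator whose bias has an expansion in powers of a smoothing parameter $b$. For $a\in(0,1)$, the methods of Schucany and Sommers (1977), Terrell and Scott (1980), and Jones and Foster (1993) give

$$
\widehat f_b^{(SS_a)}=\frac{\widehat f_b-a\widehat f_{b/a}}{1-a},\qquad
\widehat f_b^{(TS_a)}=\frac{\widehat f_b^{\,1/(1-a)}}{\widehat f_{b/a}^{\,a/(1-a)}},\qquad
\widehat f_b^{(JF_a)}=\widehat f_b\exp\Big(\frac{\widehat f_b^{(SS_a)}}{\widehat f_b}-1\Big).\tag{1}
$$

For the Amoroso kernel, Igarashi and Kakizawa (2017b) studied the limits as $a\to1$:

$$
\widehat f_b^{(SS_1)}=\widehat f_b-b\frac{\partial}{\partial b}\widehat f_b,\qquad
\widehat f_b^{(TS_1)}=\widehat f_b^{(JF_1)}=\widehat f_b\exp\Big(\frac{\widehat f_b^{(SS_1)}}{\widehat f_b}-1\Big).\tag{2}
$$

Other nonnegative methods are the correction of Jones et al. (1995), local likelihood (Hjort and Jones (1996) and Loader (1996)), and data sharpening (Choi and Hall (1999)). For asymmetric kernels, see also Hirukawa and Sakudo (2014), the multivariate versions of Funke and Kawka (2015), and the higher-order versions of Igarashi and Kakizawa (2020).

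### 1.2. The positivity assumption

The leading biases of these methods contain negative powers of $f$ (see, e.g., Jones and Signorini (1997)), so their expansions are derived where $f>0$. Igarashi and Kakizawa (2017b) obtained the unweighted MISE of the additive estimator in (2), but only a weighted MISE of the multiplicative one. Their Remark 4 asks whether the weight can be dropped.

Low density regions are also known to trouble the variable bandwidth estimator of Abramson (1982); see Hall et al. (1995). The uniform rates of Giné and Sang (2013) for its modifications hold away from such regions.

This raises a question that does not depend on a particular formula. Can any smooth nonnegative correction match the additive one, without a lower bound on $f$? To our knowledge, no general lower bound for such nonlinear corrections is available.

### 1.3. Overview of the paper

For a nonrandom bandwidth, the answer is no. In maximal $L^p$ risk, smooth nonnegative corrections can exploit exactly

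$$\beta_*=2+\frac1p$$

derivatives, which is $1/p$ more than a nonnegative kernel can.

The idea is a nonlinear version of Korovkin's argument. If a nonnegative rule is correct at the zero of a parabola, then it attains its minimum there. If it is also smooth, its derivative vanishes, so it cannot follow the parabola when the parabola is raised slightly. With bandwidth $h$, this leaves an error of order $h^2$ on a set of measure of order $h$. A sublevel set inequality shows that nothing worse need happen. The exponent is reminiscent of the threshold $1+1/p$ for the action of $f\mapsto|f|$ on smoothness spaces (Bourdaud and Meyer (1991)).

Section 2 defines the class of estimators and gives examples. Section 3 states the lower bounds, a matching upper bound, and the results for the Amoroso kernel. Section 4 concludes, and the proofs are in the Appendices.

**Notation** The dependence on $n$ is suppressed, and limits are taken as $n\to\infty$. The letters $C$ and $c_0$ denote positive constants that may change from line to line. We write $\mathbb R_+^d=[0,\infty)^d$, extend densities by zero outside this set, and identify a density with its measure.

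## 2. Regular nonnegative estimators

Throughout, we assume the following.

A1. $X_1,\ldots,X_n$ are independent with density $f$ on $\mathbb R_+^d$, and $P_n$ is their empirical measure.

A2. The bandwidth $h$ is nonrandom, with $h\to0$ and $nh^d\to\infty$.

### 2.1. Definition

We constrain an estimator only on the cube $J=[1,2]^d$; any other interior cube would do. For $x\in J$ and a signed measure $\nu$, define the local norm

$$
\|\nu\|=\frac1{h^d}\int_{\mathbb R^d}\big|\nu\big(\Box(x,x+hy)\big)\big|\,w(y)\,dy,\qquad w(y)=\prod_{i=1}^d(1+|y_i|)^{-5},
$$

where $\Box(x,z)=\prod_i(\min(x_i,z_i),\max(x_i,z_i)]$. Kernel estimators are bounded linear functionals for this norm:

$$
\Big|\frac1{h^d}\int K\Big(\frac{s-x}h\Big)\nu(ds)\Big|\le\sup_y\frac{|\partial_1\cdots\partial_dK(y)|}{w(y)}\,\|\nu\|.\tag{3}
$$

Here $K$ is a Schwartz function or, when $d=1$, a $C^1$ function vanishing at $\pm\infty$. To see (3), write $K$ in each orthant as the integral of its mixed derivative from infinity, and use Fubini's theorem.

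For $j=0,2$, let $\pi_j$ be the measure on $\mathbb R^d$ with density $s\mapsto\{(s_1-x_1)/h\}^j$. Given $A\ge1$ and $\kappa>0$, let $\mathcal B_j(\kappa)$ be the convex set of probability measures $Q$ on $\mathbb R^d_+$ with

$$\|Q-\kappa\pi_j\|\le\kappa/A.$$

These are the distributions that look nearly flat ($j=0$) or nearly parabolic ($j=2$) around $x$. Let $\Lambda=\Lambda_n\ge1$.

A3. For $x\in J$, we have $\widehat f(x)=T_x(P_n)$, where $T_x\ge0$ is a function on the probability measures on $\mathbb R^d_+$ that may depend on $n$. There is a constant $A\ge1$ such that the following hold for all large $n$, all $x\in J$ and all $\kappa>0$.

(i). For $j=0,2$ and $Q,Q'\in\mathcal B_j(\kappa)$,
$$|T_x(Q)-T_x(Q')|\le A\|Q-Q'\|.$$

(ii). For $Q,Q'\in\mathcal B_2(\kappa)$,
$$T_x(Q)+T_x(Q')-2T_x\Big(\frac{Q+Q'}2\Big)\le\|Q-Q'\|+\frac{A\Lambda}\kappa\|Q-Q'\|^2.$$

We call a jointly measurable estimator *$\Lambda$-regular* if it satisfies A2 and A3, and *regular* if $\Lambda=1$. The number $\Lambda$ measures curvature relative to the local level of the density. The first term on the right of (ii) serves to admit rules that are only once continuously differentiable.

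### 2.2. Examples

For $d=1$, fix $\gamma>0$ and $c\ge1$. The Amoroso kernel density estimator is $\widehat f_b(x)=n^{-1}\sum_iK_{b,x}(X_i)$, where

$$
K_{b,x}(s)=\frac{\gamma s^{\rho-1}e^{-(s/B)^\gamma}}{B^\rho\,\Gamma(\alpha)},\qquad
\rho=\frac xb+c,\quad\alpha=\frac\rho\gamma,\quad B=\frac{b\rho\,\Gamma(\alpha)}{\Gamma(\alpha+1/\gamma)}.\tag{4}
$$

The case $\gamma=c=1$ is the gamma kernel. Since $\widehat f_b>0$ almost surely, we use (1) and (2) without a ridge parameter in the denominators.

**Proposition 1** *Under Assumption A2, the following estimators are regular.*

(i). *The estimator $\Phi(\widehat g_1(x),\ldots,\widehat g_m(x))$, where $\widehat g_k(x)=(nh^d)^{-1}\sum_iK_k((X_i-x)/h)$ with Schwartz functions $K_k$. Here $\Phi\ge0$ is any Borel function that is positively homogeneous of degree one and is $C^1$ near the two vectors $v_j=(\int y_1^jK_k(y)dy)_{k\le m}$, $j=0,2$.*

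(ii). *The estimator of Jones et al. (1995), and the kernel estimator computed after each observation is moved to its kernel-weighted local mean. Here the kernels are symmetric $C^\infty$ densities, supported in the unit ball and positive at the origin.*

(iii). *The Amoroso estimators $\widehat f_b^{(TS_a)}$ and $\widehat f_b^{(JF_a)}$, $a\in(0,1]$, with $h=b^{1/2}$.*

Part (i) includes the Terrell–Scott and Jones–Foster corrections of any fixed order, since they are smooth wherever the uncorrected estimators are positive.

It also includes local log-polynomial likelihood of any fixed degree, with a compactly supported $C^\infty$ kernel. That estimator is a homogeneous function of finitely many local moments. By the theory of regular exponential families (Barndorff-Nielsen (1978; Chapter 9)), it is smooth on the interior of the moment cone, which contains $v_0$ and $v_2$.

### 2.3. Comments on the definition

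Assumption A3 does not require homogeneity, translation invariance or unit integral. Apart from nonnegativity, it places no condition on $T_x$ away from the two reference shapes. It is not designed for bandwidths that depend on the data or on the level of the density, as in Abramson (1982), and we make no claim about such estimators.

## 3. Main results: rates of convergence

For $1\le p<\infty$, we use the unweighted risk

$$R_p[\widehat f;f]=\Big\{E\int_{\mathbb R_+^d}|\widehat f(x)-f(x)|^pdx\Big\}^{1/p},$$

so that $R_2^2$ is the MISE.

Let $\beta>2$ and $k=\lceil\beta\rceil-1$. The Hölder norm of order $\beta$ is the maximum of the sup norms of the partial derivatives of order at most $k$, and of the $(\beta-k)$-Hölder constants of those of order $k$. Let $\mathcal F=\mathcal F(\beta,L)$ consist of the densities whose Hölder norm on $x+\mathbb R_+^d$ is at most $L\omega(x)$ for every $x\in\mathbb R_+^d$, where

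$$\omega(x)=\prod_{i=1}^d(1+x_i)^{-3}.$$

We always assume that $L$ exceeds a constant $L_0(\beta,d)$.

### 3.1. Lower bounds for regular estimators

**Theorem 1** *Let $\widehat f$ be $\Lambda$-regular. There is $c_0>0$, depending only on $A$, $d$ and $p$, such that for all large $n$,*

$$
\text{(i).}\quad\sup_{f\in\mathcal F}R_p[\widehat f;f]\ge c_0\Big\{\Big(\frac{h^2}\Lambda\Big)^{\beta_*/2}+(nh^d)^{-1/2}\Big\}\ge c_0(n\Lambda^{d/2})^{-\beta_*/(2\beta_*+d)},
$$

$$
\text{(ii).}\quad\sup_{f\in\mathcal F}\sup_{x\in J}E|\widehat f(x)-f(x)|\ge c_0(n\Lambda^{d/2})^{-2/(4+d)}.
$$

Thus every regular estimator has maximal MISE at least of order $n^{-5/(5+d)}$. In maximal pointwise risk, its rate is no better than that of an uncorrected estimator.

**Remark 1** The suprema do not change if $f$ is required to be positive everywhere. Indeed, mix $f$ with a vanishing proportion of $e^{-\sum_ix_i}$ and apply Fatou's lemma.

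The least favorable density in Theorem 1 depends on $n$. The next result shows that the barrier also holds at fixed densities. Let $\mathcal D$ be the set of densities in $C^\infty(\mathbb R^d)$ that are supported in $J$. With the topology of uniform convergence of all derivatives, it is completely metrizable.

**Theorem 2** *Let $\widehat f$ be $\Lambda$-regular, and let $\eta_n>0$ tend to zero. For every $f$ in a dense $G_\delta$ subset of $\mathcal D$,*

$$\limsup_{n\to\infty}\ \eta_n^{-1}(n\Lambda^{d/2})^{\beta_*/(2\beta_*+d)}R_p[\widehat f;f]=\infty.$$

### 3.2. An estimator attaining the lower bound

Choose $K_0,K_2\in C_c^\infty((0,1)^d)$ such that

$$\int q(y)K_0(y)dy=q(0),\qquad\int q(y)K_2(y)dy=\Delta q(0)$$

for all polynomials $q$ of degree less than $\beta$, where $\Delta$ is the Laplacian. Such functions exist by linear independence of the monomials. With $\widehat g_j(x)=(nh^d)^{-1}\sum_iK_j((X_i-x)/h)$, define

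$$
\widehat f^{[\Lambda]}(x)=\frac12\Big[\widehat g_0(x)+\big\{\widehat g_0^{\,2}(x)+\Lambda^{-2}\widehat g_2^{\,2}(x)\big\}^{1/2}\Big].\tag{5}
$$

This is the familiar hyperbolic smoothing of the positive part, with the amount of smoothing set by the estimated curvature of $f$.

**Theorem 3** *Under Assumptions A1 and A2, the estimator (5) is $\Lambda$-regular, and*

$$\sup_{f\in\mathcal F}R_p[\widehat f^{[\Lambda]};f]=O\Big(h^\beta+\Big(\frac{h^2}\Lambda\Big)^{\beta_*/2}+(nh^d)^{-1/2}\Big).$$

**Corollary 4** *For all $d\ge1$, $\beta>2$, $1\le p<\infty$ and $\Lambda=\Lambda_n\ge1$, the best rate of $\sup_{f\in\mathcal F}R_p[\widehat f;f]$ among $\Lambda$-regular estimators is*

$$n^{-\beta/(2\beta+d)}+(n\Lambda^{d/2})^{-\beta_*/(2\beta_*+d)}.\tag{6}$$

*In particular, a regular estimator can attain the minimax rate $n^{-\beta/(2\beta+d)}$ if and only if $\beta\le2+1/p$.*

For $d=1$, $p=2$ and $\beta=4$, the best maximal MISE is of order

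$$n^{-8/9}+n^{-5/6}\Lambda^{-5/12}.$$

The rate $n^{-8/9}$ is therefore attainable exactly when $\Lambda$ grows at least as fast as $n^{2/15}$. In this sense, the correction must develop a kink as $n$ increases.

### 3.3. Bias-reduced Amoroso kernel density estimators

**Theorem 5** *Let $d=1$, $\gamma>0$, $c\ge1$, $a\in(0,1]$ and $1\le p<4$, and put $r=\min(\beta,\beta_*)$. If $b\to0$ and $nb\to\infty$, then, for $\#=TS,JF$,*

$$\sup_{f\in\mathcal F}R_p[\widehat f_b^{(\#_a)};f]=O(b^{r/2}+n^{-1/2}b^{-1/4}).$$

*With $b\asymp n^{-2/(2r+1)}$, these estimators attain the rate $n^{-r/(2r+1)}$, which is optimal among all regular estimators.*

**Remark 2** For $\beta\ge5/2$, Proposition 1 and Theorems 1 and 5 give

$$\sup_{f\in\mathcal F}MISE[\widehat f_b^{(\#_a)}]\asymp b^{5/2}+n^{-1}b^{-1/2}.$$

The best uniform choice is $b\asymp n^{-1/3}$. The customary choice $b\asymp n^{-2/9}$ has maximal MISE of order $n^{-5/9}$, which is worse than the rate $n^{-4/5}$ of the uncorrected estimator.

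By Theorem 2, smoothness and moment conditions alone cannot justify dropping the weight in Igarashi and Kakizawa (2017b), even for a fixed density. No other regular correction would change this.

## 4. Concluding remark

We have found the exact cost of obtaining nonnegativity through a smooth formula with a nonrandom bandwidth. Such a formula can exploit $2+1/p$ derivatives in maximal $L^p$ risk and no more. For $\gamma>0$ and $p<4$, the limiting multiplicative Amoroso estimator already does so.

The results are consistent with the known $n^{-8/9}$ expansions, which concern a fixed density on regions where it is positive. We have not characterized the individual densities for which the unweighted expansion holds. Nor have we treated random bandwidths or Amoroso kernels with $\gamma<0$.

## Appendix A: Proofs of the results in Section 3

### A1 Technical lemmas

Put $W(y)=\prod_i\frac14(1+|y_i|)^{-4}$. Then $\int W=6^{-d}$ and $\int|y|^2W(y)dy<\infty$.

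**Lemma A.1** (i). *A unit point mass at $s$ has norm $h^{-d}W((s-x)/h)$. For a signed density $g$,*
$$\|g\|\le\int|g(x+hy)|W(y)dy.$$

(ii). *If $f(x+hy)\le M(1+|y|^2)$ for all $y$, then $E\|P_n-f\|\le C\{M/(nh^d)\}^{1/2}$.*

**Proof** For (i), integrate $w$ over those $y$ whose box contains $s$, and then use Fubini's theorem. For (ii), the box has probability at most $Mh^d(1+|y|^2)\prod_i|y_i|$. Also $E|(P_n-f)(\Box)|\le\{P[X_1\in\Box]/n\}^{1/2}$, and the resulting bound is integrable against $w$. □

Call $f_0\in\mathcal D$ a *model density* if there are disjoint open cubes $U_0,U_2\subset J$ and constants $\kappa_0,\kappa_2>0$ such that

$$f_0=\kappa_0\ \text{ on }U_0,\qquad f_0(s)=\kappa_2(s_1-z_1)^2\ \text{ on }U_2,$$

where $z$ is the center of $U_2$. Let $V_j$ be the closed cube concentric with $U_j$ and of half its side length.

Choose $\chi_j\in C_c^\infty(U_j)$, equal to one on a neighborhood of $V_j$, such that $0\le\chi_2\le1$ and $\chi=\chi_0+\chi_2$ has integral zero. Then

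$$f_t=f_0+t\chi\in\mathcal D$$

for all small $t\ge0$. In the next two lemmas, $\widehat f$ is $\Lambda$-regular, constants may depend on $f_0$, $\chi$ and $A$, and $e_1$ is the first coordinate vector.

**Lemma A.2** *There is $\delta>0$ such that, with $t=\delta(nh^d)^{-1/2}$, for all large $n$ and all $x\in V_0$,*

$$\max_{f\in\{f_0,f_t\}}P_f\big[|\widehat f(x)-f(x)|\ge t/4\big]\ge1/4.$$

**Proof** For a constant $M$, put $I=x+[-Mh,Mh]^d$ and

$$\widetilde f=f_0+t(\mathbf 1_I-\mathbf 1_{I+3Mhe_1}).$$

For large $n$, this is a density. It agrees with $f_t$ on $I$ and differs from it by at most $Ct$ elsewhere.

Couple each observation from $f_t$ maximally with one from $\widetilde f$, and denote the empirical measures by $P_n$ and $\widetilde P_n$. By Lemma A.1 (i),

$$
E\|P_n-\widetilde P_n\|\le\int|f_t-\widetilde f|(x+hy)W(y)dy\le Ct\int_{|y|_\infty>M}W(y)dy\le\frac t{40A}
$$

if $M$ is large enough. Fix such an $M$.

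Both densities are uniformly bounded, and are within $t$ of $\kappa_0$ on a fixed neighborhood of $V_0$. By Lemma A.1, both empirical measures therefore lie in $\mathcal B_0(\kappa_0)$ with probability $1-o(1)$, uniformly in $x$. Assumption A3 (i) and Markov's inequality give

$$P\big[|T_x(P_n)-T_x(\widetilde P_n)|>t/4\big]\le1/10+o(1).\tag{A1}$$

The Kullback–Leibler divergence of $\widetilde f^{\otimes n}$ from $f_0^{\otimes n}$ is at most

$$n\int\frac{(\widetilde f-f_0)^2}{f_0}=\frac{2(2M)^d\delta^2}{\kappa_0}.$$

By Pinsker's inequality, we can choose $\delta$ so that their total variation distance is at most $1/10$.

Suppose that the assertion fails at $x$. Comparison with $f_0$ shows that, under $\widetilde f$, we have $\widehat f(x)<\kappa_0+t/4$ with probability at least $0.65$. Comparison with $f_t$, through (A1), shows that $\widehat f(x)>\kappa_0+t/2$ with probability at least $0.65-o(1)$. This is a contradiction. □

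**Lemma A.3** *There is $\theta_0>0$ with the following property. Put $\ell=h(\theta_0/\Lambda)^{1/2}$ and $t=\kappa_2\ell^2$. For all large $n$ such that $h^2/\Lambda\ge(nh^d)^{-1/2}$, and all $x\in V_2$ with $|x_1-z_1|\le\ell/2$,*

$$\max_{f\in\{f_0,f_t\}}P_f\big[|\widehat f(x)-f(x)|\ge t/24\big]\ge1/2.$$

**Proof** Put $\theta=\theta_0/\Lambda$ and $\kappa=\kappa_2h^2$, so that $t=\kappa\theta$. We cannot subtract $t\chi$ from $f_0$ without losing nonnegativity, so we first move the offending mass aside. Let

$$\zeta(s)=\chi_2(s)\mathbf 1\{|s_1-z_1|<\ell\},\qquad\nu(s)=t\{\chi(s)-\zeta(s)+\zeta(s-3\ell e_1)\}.$$

Then $\int\nu=0$. For large $n$, the function $\nu$ vanishes outside $U_0\cup U_2$, and $|\nu|\le\kappa_0$ on $U_0$. On $U_2$, there are three cases:

- If $|s_1-z_1|<\ell$, then $\nu=0$.
- If $2\ell<s_1-z_1<4\ell$, then $0\le\nu\le2t\le f_0$.
- Otherwise, $0\le\nu\le t\le f_0$.

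Hence both $f_0+\nu$ and $f_0-\nu$ are densities.

The function $\nu-t\chi$ is bounded by $t$ and is supported on two slabs of width $2h\sqrt\theta$. Lemma A.1 (i) gives

$$\|\nu-t\chi\|\le t\sqrt\theta,\qquad\|\chi\|\le1/6+o(1).$$

Thus $\|\nu\|\le t/5$ for small $\theta_0$ and large $n$.

Write $s=x+hy$. On $U_2$, we have $|f_0(s)-\kappa y_1^2|\le\kappa\sqrt\theta(1+|y_1|)$. Off $U_2$, we have $|y|\ge c_0/h$, and hence $f_0(s)\le C\kappa|y|^2$. Therefore

$$\|f_0-\kappa\pi_2\|\le\{C\sqrt\theta+o(1)\}\kappa.$$

For small $\theta_0$ and large $n$, the four densities $f_0$, $f_t$ and $f_0\pm\nu$ are thus within $\kappa/(2A)$ of $\kappa\pi_2$.

Apply A3 (ii) to $f_0\pm\nu$, and use $T_x(f_0-\nu)\ge0$. Together with A3 (i), this gives

$$
T_x(f_t)\le T_x(f_0+\nu)+At\sqrt\theta\le2T_x(f_0)+\Big(\frac25+A\theta_0+A\sqrt{\theta_0}\Big)t\le2T_x(f_0)+\frac t2
$$

for small $\theta_0$. On the other hand, $f_t(x)-2f_0(x)=t-f_0(x)\ge3t/4$. Hence

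$$\{f_t(x)-T_x(f_t)\}+2\{T_x(f_0)-f_0(x)\}\ge t/4,$$

and $|T_x(f)-f(x)|\ge t/12$ for at least one $f\in\{f_0,f_t\}$.

For this density, $f(x+hy)\le C\kappa(1+|y|^2)$. Lemma A.1 (ii) and the condition on $h$ yield

$$E\|P_n-f\|\le Ch(nh^d)^{-1/2}\le Ch^3/\Lambda=o(t).$$

With probability at least $1/2$, we therefore have $\|P_n-f\|\le t/(24A)$. On this event, $P_n\in\mathcal B_2(\kappa)$ and $|T_x(P_n)-T_x(f)|\le t/24$. □

The upper bounds rest on the function

$$N(u,v)=\frac{v^2}{|u|+|v|},\qquad N(0,0)=0.$$

It is positively homogeneous of degree one, increasing in $|v|$, and Lipschitz with constant one in each argument.

**Lemma A.4** *Let $2<r\le2+1/p$. Suppose that $f$ has Hölder norm of order $r$ at most one on a closed interval $I$ of length one. Then, for $k=1,2$ and all $t>0$,*

$$\int_IN^p(f,tf^{(k)})\,dx\le Ct^{pr/2},$$

*where $C$ depends only on $p$ and $r$.*

**Proof** Put $g=f^{(k)}$ and $\eta=r-2\le1/p$. Then $|g|\le1$ and $|g(x)-g(y)|\le|x-y|^\eta$. Outside the compact set $I'=\{|g|\ge t^{\eta/2}\}$, we have $N(f,tg)\le t|g|\le t^{r/2}$.

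For $x\in I'$, put

$$\kappa=|g(x)|,\qquad\delta=(\kappa/2)^{1/\eta},\qquad I_x=I\cap(x-\delta,x+\delta).$$

Then $|I_x|\ge\delta$, and $\kappa/2\le|g|\le3\kappa/2$ on $I_x$.

The measure $m$ of $\{y\in I_x:|f(y)|\le\lambda\}$ satisfies the classical sublevel set bound

$$m\le C(\lambda/\kappa)^{1/2}.$$

For $k=1$, this follows from $m\le\min(1,4\lambda/\kappa)$. For $k=2$ and $m>0$, the set contains three points at mutual distances at least $m/3$. The second divided difference of $f$ at these points has modulus at least $\kappa/4$ and at most $C\lambda/m^2$, which gives the bound.

Split $I_x$ into the sets where $2^jt\kappa\le|f|+t\kappa<2^{j+1}t\kappa$, $j\ge0$. We obtain

$$\int_{I_x}N^p(f,tg)\le C(t\kappa)^p\sum_{j\ge0}2^{-jp}(2^jt)^{1/2}\le Ct^{p+1/2}\kappa^p.$$

Since $p\le1/\eta$ and $\kappa\ge t^{\eta/2}$,

$$\kappa^p=\kappa^{p-1/\eta}\kappa^{1/\eta}\le Ct^{(p\eta-1)/2}|I_x|.$$

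Thus $\int_{I_x}N^p(f,tg)\le Ct^{pr/2}|I_x|$. A minimal finite cover of $I'$ by such intervals covers each point at most twice. Summing over it completes the proof. □

We next consider the kernel (4). Write

$$K=K_{b,x},\qquad H=1-b\frac\partial{\partial b}\log K,\qquad\sigma=b\rho^{1/2}=\{b(x+bc)\}^{1/2}.$$

The kernel of $\widehat f_b^{(SS_1)}$ is $KH$.

**Claim A.1** (Igarashi and Kakizawa (2017b; Remark 1, Claim A.1 and Lemma A.1)) Uniformly in $x\ge0$ and $b>0$,

$$\sup_sK(s)\le C/\sigma,\qquad\int(s-x)K\,ds=bc,$$

$$\int KH\,ds=1,\qquad\int(s-x)KH\,ds=0,\qquad\Big|\int(s-x)^2KH\,ds\Big|\le Cb^2.$$

The last bound is stated there separately for $x/b\to\infty$ and for convergent $x/b$. It is uniform because the integral divided by $b^2$ is a continuous function of $x/b$.

**Lemma A.5** *The following hold uniformly in $x\ge0$ and $0<b\le1$.*

(i). *There is a constant $C_H\ge1$ such that $H(s)\le C_H$ for all $s>0$.*

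(ii). *For fixed $j,k\ge0$,*
$$\int\Big\{\frac{1+x}{1+\min(s,x)}\Big\}^3|s-x|^j(1+|H|)^kK\,ds\le C\sigma^j.$$

(iii). *For $x\in[1,2]$ and small $h=b^{1/2}$, the functions $K$ and $KH$, extended by zero, are $C^1$ on $\mathbb R$ and vanish at infinity. Their derivatives are bounded by $Ch^{-2}(1+|s-x|/h)^{-5}$.*

Part (i) is an analogue of the differential Harnack inequality of Li and Yau (1986).

**Proof** Put

$$z=\alpha^{-1}(s/B)^\gamma,\qquad\tau=z-1-\log z,\qquad v=\alpha\tau.$$

Then

$$K(s)=\frac{\gamma e^{-v}}{s\,\mathcal I(\alpha)},\qquad\mathcal I(\alpha)=\int_0^\infty e^{-\alpha\tau}\frac{dz}z=\frac{\Gamma(\alpha)e^\alpha}{\alpha^\alpha}.$$

Let $\psi$ be the digamma function. Differentiation of (4) gives

$$H=1+l\{\log\alpha-\psi(\alpha)\}+l\log z-m(z-1),\tag{A2}$$

where

$$l=\frac{\rho-c}\gamma\in[0,\alpha],\qquad m=c+(\rho-c)\alpha\{\psi(\alpha+1/\gamma)-\psi(\alpha)\}\ge1.$$

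We have $0<\log\alpha-\psi(\alpha)<1/\alpha$. Also $\alpha\{\psi(\alpha+1/\gamma)-\psi(\alpha)\}=1/\gamma+O(1/\alpha)$, so $|m-l|\le C$.

(i). The supremum over $z$ of the last two terms of (A2) is

$$l\log(l/m)-l+m\le(m-l)^2/m\le C.$$

(ii). Stirling's formula gives $\mathcal I(\alpha)\asymp\alpha^{-1/2}$ for $\alpha\ge1/(2\gamma)$. Hence

$$\int e^{v/2}K\,ds=\mathcal I(\alpha/2)/\mathcal I(\alpha)\le C.\tag{A3}$$

Also $s=s_0z^{1/\gamma}$, where $s_0=B\alpha^{1/\gamma}=x+O(b)$. For fixed $u>0$, we have $|z^u-1|\le C(\tau^{1/2}+\tau^{\max(u,1)})$. The last two terms of (A2) equal $-l\tau-(m-l)(z-1)$. It follows that

$$|s-x|\le C\sigma(1+v)^{\max(1/\gamma,1)},\qquad|H|\le C(1+v).\tag{A4}$$

Finally,

$$\frac{1+x}{1+\min(s,x)}\le C\Big\{1+\frac{(s-x)^2}{\sigma^2}\Big\}.$$

This is clear if $x\le1$ or $s\ge x/2$, and otherwise follows from $\sigma^2\le C(1+x)$. Together with (A3) and (A4), it proves (ii).

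(iii). Here $\alpha\asymp h^{-2}$ and $\sigma\asymp h$. Both $s\,\partial_sv=\gamma\alpha(z-1)$ and $s\,\partial_sH=\gamma(l-mz)$ have modulus at most $Ch^{-1}(1+v)$. Therefore

$$|K'|+|(KH)'|\le Ch^{-2}s^{-2}(1+v)^2e^{-v}.$$

Since $1/z\le e^{1+\tau}$, we have $s^{-2}\le Ce^{2v/\rho}\le Ce^{v/2}$ for small $b$. Now (A4) gives the stated bound. The same estimates show that the functions and their derivatives tend to zero as $s\to0$ or $s\to\infty$. □

We also need a moment bound. Let $Y_1,\ldots,Y_n$ be independent and identically distributed. Suppose that $E|Y_1|^k\le C\lambda^{1-k}\omega$ for $k=2$ and $k=\max(p,2)$, where $n\lambda\ge1$ and $\omega\le1$. Jensen's inequality for $p\le2$, and Rosenthal's inequality for $p>2$, give

$$E\Big|\frac1n\sum_{i=1}^nY_i-EY_1\Big|^p\le C(n\lambda)^{-p/2}\omega^{1/2}.\tag{A5}$$

### A2 Proofs of Theorems 1 and 2

**Proof of Theorem 1** Fix a model density $f_0$, and put $u=(nh^d)^{-1/2}$ and $\lambda=h/\Lambda^{1/2}$. Integrating Lemma A.2 over $V_0$ gives

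$$R_p^p[\widehat f;f_0]+R_p^p[\widehat f;f_t]\ge c_0u^p$$

for the value of $t$ in that lemma.

If $\lambda^2\ge u$, Lemma A.3 applies on a set of measure at least $c_0\lambda$. For its value of $t$, the same sum is at least $c_0\lambda^{2p+1}=c_0\lambda^{p\beta_*}$. If $\lambda^2<u$, then $\lambda^{\beta_*}\le u$ for large $n$. Consequently there are $t_n\ge0$, with $t_n\to0$, such that

$$R_p[\widehat f;f_{t_n}]\ge c_0\max(u,\lambda^{\beta_*})\ge c_0(u^2\lambda^d)^{\beta_*/(2\beta_*+d)}\tag{A6}$$

for all large $n$. The second inequality bounds the maximum below by a weighted geometric mean.

Now $u^2\lambda^d=(n\Lambda^{d/2})^{-1}$, and $f_{t_n}\in\mathcal F$ if $L_0$ is large enough. This proves (i). Without the integration, the two lemmas give the pointwise lower bound $c_0\max(u,\lambda^2)$, which proves (ii) in the same way. □

**Proof of Theorem 2** Model densities are dense in $\mathcal D$. Indeed, contract a given density slightly toward the center of $J$. Then mix it with a small proportion of a model density supported in the vacated margin.

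Put $r_n=(n\Lambda^{d/2})^{-\beta_*/(2\beta_*+d)}$ and

$$\mathcal O_k=\bigcup_{n\ge k}\{f\in\mathcal D:R_p[\widehat f;f]>k\eta_nr_n\}.$$

For fixed $n$, the risk is lower semicontinuous in $f$ by Fatou's lemma, so $\mathcal O_k$ is open.

The bound (A6) holds for every model density $f_0$, with a constant depending on $f_0$. Since $\eta_n\to0$, we have $f_{t_n}\in\mathcal O_k$ for large $n$. Moreover, $f_{t_n}\to f_0$ in $\mathcal D$, so $\mathcal O_k$ is dense. By Baire's theorem, $\bigcap_k\mathcal O_k$ is a dense $G_\delta$ set, and it has the required property. □

### A3 Proofs of Theorem 3, Corollary 4 and Theorem 5

**Proof of Theorem 3** Let $g_j(Q)$ be $\widehat g_j(x)$ with $Q$ in place of $P_n$. By (3), these linear functionals are bounded, so (5) is globally Lipschitz, uniformly in $\Lambda\ge1$.

Since $g_2(\pi_2)=2$, we have $g_2(Q)\ge\kappa$ on $\mathcal B_2(\kappa)$ if $A$ is large. The vector $(g_0,g_2/\Lambda)$ then has length at least $\kappa/\Lambda$. At such vectors, the Hessian of the Euclidean norm has operator norm at most $\Lambda/\kappa$. This proves A3.

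Next,

$$0\le\widehat f^{[\Lambda]}-\max(\widehat g_0,0)\le N(\widehat g_0,\widehat g_2/\Lambda).$$

Since $f\ge0$, the properties of $N$ give

$$
|\widehat f^{[\Lambda]}-f|\le2|\widehat g_0-f|+|\widehat g_2-h^2\Delta f|+\sum_{i=1}^dN\Big(f,\frac{dh^2}\Lambda\partial_i^2f\Big).
$$

By Taylor's theorem, the biases in the first two terms are at most $Ch^\beta\omega(x)$. Apply (A5) with $\lambda=h^d$ and $\omega=\omega(x)$. Since $\omega^{1/2}$ is integrable, these two terms contribute $O(h^\beta+(nh^d)^{-1/2})$ to the risk.

Put $r=\min(\beta,\beta_*)$. On the unit lattice cube with lower corner $k$, apply Lemma A.4 to $f/\{CL\omega(k)\}$ along the lines parallel to the $i$th axis. By Fubini's theorem, the last sum has $L^p$ norm at most $C\omega(k)(h^2/\Lambda)^{r/2}$ on this cube. Summing over the cubes gives $C(h^2/\Lambda)^{r/2}$. When $r=\beta$, this is at most $Ch^\beta$, and the result follows. □

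**Proof of Corollary 4** For the upper bound, use Theorem 3 with

$$h=\min\{n^{-1/(2\beta+d)},(\Lambda^{\beta_*}/n)^{1/(2\beta_*+d)}\}.$$

The second term of (6) is a lower bound by Theorem 1. The first is the classical lower bound for all estimators, which applies to $\mathcal F$ as follows.

Put $\ell=n^{-1/(2\beta+d)}$. On the flat part of a model density, add or subtract $\asymp\ell^{-d}$ disjoint smooth bumps of width $\ell$, height $c_0\ell^\beta$ and integral zero. The resulting densities lie in $\mathcal F$. Changing one sign gives an $L^1$ distance of order $\ell^{\beta+d}$, and a Kullback–Leibler divergence $O(c_0^2)$ between the samples. For small $c_0$, Assouad's lemma (Tsybakov (2009; Section 2.7)) bounds the maximal $L^1(J)$ risk below by a multiple of $\ell^\beta$. Hölder's inequality gives the same bound for $R_p$. □

**Proof of Theorem 5** Write $G=\widehat f_b(x)$, $S=\widehat f_b^{(SS_a)}(x)$ and $D=G-S$. Each estimator has the form $G\phi(S/G)$, with

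$$\phi(u)=e^{u-1}\qquad\text{or}\qquad\phi(u)=\Big\{\frac{1-(1-a)u}a\Big\}^{-a/(1-a)}.\tag{A7}$$

Lemma A.5 (i) gives $S/G\le C_H$ when $a=1$. For $a<1$, integrating the same inequality in $b$ gives $K_{b/a,x}\ge a^{C_H-1}K_{b,x}$. Hence

$$\frac SG\le\frac{1-a^{C_H}}{1-a}<\frac1{1-a}.$$

On these ranges, $\phi$ is smooth and bounded, with $\phi(1)=\phi'(1)=1$. Thus $|\phi(u)-u|\le C(u-1)^2/(1+|u-1|)$. Since $|S|+|D|\le2(G+|D|)$, we obtain

$$|G\phi(S/G)-S|\le CN(G,D)\le2CN(S,D).\tag{A8}$$

As $2<r\le3$, the remainder of the second order Taylor expansion of $f(s)$ at $x$ is at most $C\{1+\min(s,x)\}^{-3}|s-x|^r$. Claim A.1 and Lemma A.5 (ii) therefore give

$$|E\widehat f_b^{(SS_1)}(x)-f(x)|\le Cb^{r/2}(1+x)^{-3/2},$$

$$|EG-f(x)|\le D_0(x)+Cb^{r/2}(1+x)^{-3/2},$$

where $D_0(x)=Cb\{|f'(x)|+(1+x)|f''(x)|\}$.

The same results show that (A5) applies to both $K(X_i)$ and $K(X_i)H(X_i)$, with $\lambda=\sigma\ge b$ and $\omega=(1+x)^{-3}$. We have $\sigma\ge(bx)^{1/2}$, and

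$$\int_0^\infty x^{-p/4}(1+x)^{-3/2}dx<\infty\qquad\text{for }p<4.$$

Hence both stochastic errors contribute $O(n^{-1/2}b^{-1/4})$ to the risk. For $a<1$,

$$\widehat f_b^{(SS_a)}=\int_b^{b/a}\widehat f_t^{(SS_1)}\frac{b\,dt}{(1-a)t^2},$$

and the weight has total mass one. By Minkowski's inequality, $R_p[S;f]=O(b^{r/2}+n^{-1/2}b^{-1/4})$ for each $a\in(0,1]$.

The Lipschitz and monotonicity properties of $N$ now give

$$N(S,D)\le N(f,D_0)+2|S-f|+|G-EG|+Cb^{r/2}(1+x)^{-3/2}.$$

Only the first term remains to be bounded. On $[k,k+1]$, $k=0,1,\ldots$,

$$N(f,D_0)\le N(f,Cbf')+N(f,Cb(1+k)f'').$$

By Lemma A.4, its $L^p$ norm on this interval is at most $C(1+k)^{-3}\{b(1+k)\}^{r/2}$. The sum over $k$ is $O(b^{r/2})$, because $r\le3$. Together with (A8), this proves the bound. Optimality follows from Proposition 1 and Corollary 4. □

## Appendix B: Proof of Proposition 1

Increasing $A$ shrinks the sets $\mathcal B_j(\kappa)$ and weakens the inequalities in A3. We may therefore take $A$ as large as we wish.

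(i). Let $g(Q)$ be the vector of kernel estimators evaluated at $Q$. By (3), for $Q\in\mathcal B_j(\kappa)$ the vector $g(Q)/\kappa$ lies in a closed ball about $v_j$ on which $\nabla\Phi$ is bounded and uniformly continuous. Homogeneity gives A3 (i).

By uniform continuity, there is $\delta>0$ such that the second difference in A3 (ii) is at most $\|Q-Q'\|$ whenever $\|Q-Q'\|\le\delta\kappa$. Otherwise, it is at most

$$C\|Q-Q'\|\le C(\delta\kappa)^{-1}\|Q-Q'\|^2.$$

(ii). Both estimators have the form

$$T_x(Q)=h^{-d}\int\Psi_Q\Big(\frac{s-x}h\Big)Q(ds),$$

where, respectively,

$$\Psi_Q(y)=\frac{q(0)K(y)}{q(y)}\qquad\text{and}\qquad\Psi_Q(y)=K\Big(y+\frac{q_1(y)}{q(y)}\Big).$$

Here $q(y)=h^{-d}\int K^*((s-x)/h-y)Q(ds)$ for the pilot kernel $K^*$, and $q_1$ is defined in the same way with $uK^*(u)$ in place of $K^*(u)$. We put $\Psi_Q=0$ where $q=0$. Since $|q_1|\le q$, the function $\Psi_Q$ vanishes for $|y|\ge2$.

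By (3), $Q\mapsto(q,q_1)$ is a bounded linear map into $C^d(\{|y|\le3\})$. For large $A$ and $Q\in\mathcal B_j(\kappa)$, we have $q\ge c_0\kappa$ on this ball, and $\|Q\|\le C\kappa$. Along the segment $Q_\lambda=Q+\lambda(Q'-Q)$, the chain rule gives

$$\|\partial_\lambda^k\Psi_{Q_\lambda}\|_{C^d}\le C(\|Q-Q'\|/\kappa)^k,\qquad k=0,1,2.$$

The product rule and (3) then yield $|\partial_\lambda^kT_x(Q_\lambda)|\le C\kappa^{1-k}\|Q-Q'\|^k$ for $k=1,2$. This implies A3.

(iii). Let $G(Q)$ and $S(Q)$ be the linear functionals in the proof of Theorem 5. They are uniformly bounded by (3) and Lemma A.5 (iii). We have $G(\pi_0)=1$. Since $\sup_sK\le C/h$, we also have

$$G(\pi_2)=h^{-2}\int(s-x)^2K\,ds\ge c_0.$$

For large $A$, it follows that $G(Q)\ge c_0\kappa$ and $|S(Q)|\le C\kappa$ on $\mathcal B_j(\kappa)$.

The upper bounds on $S/G$ obtained after (A7) hold for every probability measure with $G>0$. Hence $S/G$ stays in a compact subset of the domain of $\phi$. The function $(G,S)\mapsto G\phi(S/G)$ therefore has gradient at most $C$ and Hessian at most $C/\kappa$ there, which gives A3 with $\Lambda=1$. □
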